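\documentclass{article}
\usepackage{amsmath,amssymb,bm,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\begin{center}
{\Large\textbf{Inapproximability of Mean Waiting Times in Discrete-Time Priority Queues with Independent Markovian Arrival Streams}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent
\textbf{Abstract}

\noindent
Mean waiting times in a discrete-time priority queue with $K$ independent batch Markovian streams are known explicitly if idle periods are geometric and every active slot brings a customer. We show that they are hard even to approximate once the latter condition is removed. For every $\gamma\in(0,1)$, it is NP-hard to approximate the mean waiting time of the lowest class within a factor $N^{1-\gamma}$, where $N$ is the input size. Under the exponential time hypothesis, this cannot be done in time $2^{o(K)}N^{O(1)}$. The mean waiting time over all customers is NP-hard to approximate within any constant factor. These results hold with unit service times and under any fixed positive bound on the traffic intensity. For preemptive-resume priority, with batch sizes and service times given in unary, we complement them with a randomized polynomial-time approximation that is allowed a small error in the server speed. Finally, high-precision evaluation is \#P-hard even for two-state streams.

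\bigskip

\noindent
\textbf{Keywords}

\noindent
discrete-time queue, Markovian arrival streams, priority, conservation law, mean waiting time, hardness of approximation

\section{Introduction}

Priority queues with Markovian arrivals can be analyzed by matrix-analytic methods \cite{Neut89,TSH94}. If the $K$ classes come from independent streams, however, these methods work on a product state space whose size is exponential in $K$. Two ways around this difficulty have been pursued. One is to find streams for which the product is not needed. Extending a line of work that goes back to \cite{Vite86}, Takine \cite{Taki26} obtained explicit formulae for the mean waiting times of all classes when each stream has geometric idle periods and brings at least one customer in every active slot. These formulae can be evaluated in polynomial time. The other way is to approximate the superposed stream \cite{HL86,Sher26}, or to use bounds that are tight in heavy traffic \cite{FF99,GHH24}.

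This paper asks whether either approach can succeed for general independent streams. We keep the independence and the geometric idle periods of \cite{Taki26}, and we allow active slots without arrivals. Our main result is that it then becomes NP-hard to approximate the mean waiting time of the lowest class within a factor $N^{1-\gamma}$, where $N$ is the input size and $\gamma\in(0,1)$ is arbitrary. Under the exponential time hypothesis, even this crude accuracy is out of reach in time $2^{o(K)}N^{O(1)}$. Furthermore, the quantity fixed by the conservation law is NP-hard to approximate within any constant factor. Both results hold with unit service times, no batches, and any fixed positive bound on the traffic intensity. Thus the growth of the state space reflects a difficulty of the problem itself.

We also show that this difficulty depends on the exact speed of the server. For preemptive-resume priority with finitely supported batch sizes and service times, given in unary, we construct a randomized polynomial-time algorithm. Up to small errors, its output lies between the mean waiting times at speeds $c$ and $(1+\varepsilon)c$. It is therefore accurate outside a short union of intervals of speeds.

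The closest hardness results we know concern deterministic real-time tasks. Feasibility of periodic tasks with prescribed offsets is hard because of its connection with simultaneous congruences \cite{BRH90,BCMM12}, and worst-case response times are hard to compute \cite{ER08}. We borrow from Bonifaci et al.\ \cite{BCMM12} the encoding of independent sets by one prime per edge. In our setting the offsets cannot be prescribed, because the streams are independent and stationary, and a rare coincidence must affect a \emph{mean}. For random traffic, Kleinberg et al.\ \cite{KRT00} proved that the exact overflow probability of a bufferless link is \#P-hard, and our result for two-state streams transfers their knapsack argument to the queue. Our algorithm uses the sampling method of Karp et al.\ \cite{KLM89} and the dynamic program of Dyer \cite{Dyer03}. A tolerance in speed is familiar from the analysis of deterministic tasks \cite{FB05}. We know of no earlier inapproximability result for stationary mean waiting times in a single queue with independent Markovian streams.

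The mechanism is as follows. Each of several periodic streams occasionally withholds some customers, and another stream raises the load almost to one for long periods. During these periods the lowest class is served only when the net input reaches a new minimum. If the largest joint withholding recurs often, such minima are spread evenly. If it is rare, they come in clusters, and the mean waiting time is much larger. We arrange that distinguishing the two cases solves the maximum independent set problem.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:graph} builds a queue from a graph and bounds its mean waiting times, and Section~\ref{sec:hard} proves the inapproximability theorems. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:special} treats two-state streams.

We use the following conventions. To approximate $w$ \emph{within a factor} $\phi$ means to return a number in $[w,\phi w]$. Hardness refers to polynomial-time Turing reductions. The exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. We write $\alpha(G)$ for the independence number of a graph $G$, $x^+=\max(x,0)$, and $\one(\cdot)$ for an indicator.

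\section{Model}\label{sec:model}

Slots are indexed by $t\in\mathbb{Z}$. Stream $k$ ($k=1,\ldots,K$) has a stationary, irreducible and aperiodic underlying Markov chain on $\{0,1,\ldots,M_k\}$. The $(i,j)$th element of the matrix $\bm{A}_{k,a}$ is the probability that, from state $i$ in slot $t-1$, the chain moves to state $j$ and $a$ class $k$ customers arrive in slot $t$. Their service times are i.i.d.\ positive integers with generating function $H_k(z)$. All streams and service times are independent. Let $\lambda_k$ be the arrival rate of class $k$ and $\rho$ the total traffic intensity.

\begin{assumption}\label{as:1}
Batch sizes and service times have finite supports, and all probabilities are rational. Moreover $\lambda_k>0$ for all $k$, $\rho<1$, and the queue is stationary.
\end{assumption}

Assumption~\ref{as:1} is in force throughout. An instance lists the nonzero elements of the $\bm{A}_{k,a}$ and the nonzero coefficients of the $H_k(z)$. Probabilities are ratios of binary integers, and batch sizes and service times are written in unary. The length of this list in bits is $N$.

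Let $B_t$ be the work arriving in slot $t$. The unfinished work satisfies $X_t=(X_{t-1}-1)^++B_t$, so that
\begin{equation}
X_t=1+\max_{s<t}\sum_{u=s+1}^{t}(B_u-1).
\label{eq:X}
\end{equation}
Class 1 has the highest priority. Each class is served in order of arrival, and a batch is ordered independently of its service times. The waiting time $W_k$ of a randomly chosen class $k$ customer is the number of slots from its arrival to the start of its service. It is zero if service starts in the arrival slot.

Our hardness results need only the following instances.

\begin{assumption}\label{as:2}
All service times equal one. Each stream brings at most one customer per slot, and none when its chain is in state $0$.
\end{assumption}

Sojourns in state $0$ are then geometric idle periods. The only condition of \cite{Taki26} that may fail is that every slot outside state $0$ brings a customer. Under Assumption~\ref{as:2}, preemptive-resume and nonpreemptive priority coincide. By Little's law, the mean waiting time over all customers is
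\begin{equation}
\E[W]=\frac{1}{\rho}\sum_{k=1}^K\lambda_k\E[W_k]=\frac{\E[X_0]}{\rho}-1 .
\label{eq:cons}
\end{equation}
This is the conservation law: $\E[W]$ is the same under every work-conserving discipline.

\section{A queue built from a graph}\label{sec:graph}

\subsection{The arrival streams}

Fix integers $r\ge4$, $m\ge4$ and $\Delta\ge1$. Let $\Gamma$ be a graph with $n$ vertices and degrees at most $\Delta$, some of whose vertices may be \emph{marked}. In Sections~\ref{sec:graph} and \ref{sec:hard}, $n$ exceeds a threshold depending only on $r$, $m$ and $\Delta$.

We use distinct primes from $[n^3,2n^3]$, of which there are enough by the prime number theorem. Each edge receives one prime, shared by its two endpoints. Each vertex then receives primes of its own until it has $\Delta$ primes if it is unmarked and $4\Delta$ if it is marked. Let $T_v$ be the product of the primes of $v$. We put
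\[
R=rn,\qquad h=n^m,\qquad T=h(2n^3)^{4\Delta n},\qquad p=T^{-3}.
\]
Let $\theta\in[1/T,1/2]$ be a rational number with $O(n\log n)$ bits. The queue $\cQ(\Gamma,\theta)$ has unit service times and the following $K=n+2$ streams.

\emph{Vertex streams (classes $1$ to $n$).} The chain of vertex $v$ runs cyclically through the states $0,1,\ldots,hRT_v-1$, except that it stays in state $0$ with probability $p$. State $i$ belongs to \emph{block} $\lfloor i/(hR)\rfloor$. A customer is \emph{due} in each state $i\equiv1\pmod R$. It arrives when due, except in block $0$. The $h$ customers due in block $0$ arrive instead in the $h$ states $i\equiv2\pmod R$ of block $2$. The \emph{deficit} of $v$ is the number of customers that have been due but have not arrived. It lies in $[0,h]$, equals $h$ throughout block $1$, and vanishes outside blocks $0,1,2$.

\emph{The filler (class $n+1$).} Its states are $0,1,\ldots,R$. It moves from $i$ to $i+1$ for $1\le i<R$. From $R$ it moves to $0$ with probability $p$ and to $1$ otherwise. From $0$ it moves to $1$ with probability $p/((r-1)R)$ and stays otherwise. One customer arrives in each of the states $2,\ldots,R-n$, and one arrives with probability $1-\theta$ in state $1$.

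\emph{The lowest class (class $K$).} One customer arrives with probability $p$ in each slot, independently. Its chain is the indicator of an arrival.

This instance satisfies Assumption~\ref{as:2}. The filler is outside state $0$ with probability $1/r$, and the vertex streams have total rate at most $n/R=1/r$. There are $O(hn^{12\Delta+2})$ states, and only $O(n)$ listed probabilities differ from one. Hence the instance can be written down in polynomial time, and
\begin{equation}
\frac{1}{2r}\le\rho\le\frac{3}{r},\qquad N\le hn^{12\Delta+3}.
\label{eq:size}
\end{equation}

\subsection{The total deficit}

\emph{Frame} $i$ consists of the slots $(i-1)R+1,\ldots,iR$, and the deficit at frame $i$ means the deficit in slot $iR$. Let $D_i$ be the sum of the $n$ deficits at frame $i$.

We also consider \emph{ideal} vertex streams, which have $p=0$ and independent, uniformly distributed initial states. Their total deficit $\bar D_i$ is stationary and has period $h\prod_vT_v\le T$. Its law does not depend on $\theta$. We define
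\[
\bar D^*=\max_{i}\bar D_i,\qquad \bar M(\ell)=\max_{1\le i\le\ell}\bar D_i .
\]

\begin{lemma}\label{lem:crt}
The ideal streams have the following properties.
\begin{enumerate}
\item[(a)] Let $J$ be an independent set of $\Gamma$ and $i\in\mathbb{Z}$. For all $x$ in some residue class modulo $\prod_{v\in J}T_v$, every $v\in J$ has deficit $h$ at frame $i+hx$. In particular, $\bar D^*\ge h\alpha(\Gamma)$.
\item[(b)] There is a random set of \emph{bad} edges such that the endpoints of any other edge never have positive deficits in the same slot. For every $j\ge1$, the probability of at least $j$ bad edges is at most $n^{-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the state of $v$ in slot $0$ as $hRx_v+y_v$ with $0\le y_v<hR$. Its block in slot $t$ is
\[
x_v+\lfloor (y_v+t)/(hR)\rfloor \pmod{T_v}.
\]
Passing from frame $i$ to frame $i+hx$ adds $x$ to each block number. The $T_v$ ($v\in J$) are pairwise coprime, so the Chinese remainder theorem puts all these streams in block $1$. This proves (a).

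Call an edge $uv$ bad if $x_u-x_v$ is congruent to one of $-3,\ldots,3$ modulo its prime. The floor terms for $u$ and $v$ differ by at most one. Hence both streams can be in blocks $0,1,2$ only if $uv$ is bad. The residues of the $x_v$ modulo their primes are independent and uniform. Thus the edges are bad independently, each with probability at most $7/n^3$. The probability in (b) is at most $(7\Delta/n^2)^j\le n^{-j}$.
\end{proof}

\subsection{Bounds on the mean waiting times}

Tag a class $K$ customer arriving in slot $0$. Let $B'_t$ count the arrivals in slot $t$, omitting class $K$ when $t\ge0$. Tagging does not change the law of $\{B'_t\}$. Define $Y(0)=0$ and $Y(t)-Y(t-1)=B'_t-1$ for $t\in\mathbb{Z}$. By (\ref{eq:X}),
\begin{equation}
W_K=\min\{t\ge0:\ Y(t)<Y(s)\text{ for all }s<t\}.
\label{eq:record}
\end{equation}

A frame contains at most one due customer of each vertex stream, and at most one visit of the filler to each nonzero state. Call the frame \emph{light} if the filler brings fewer than $R-n$ customers in it. For the frames $i+1,\ldots,j$, let $L(i,j)$ count the light ones, and let $C(i,j)$ count the class $K$ arrivals before slot $0$. With $Y_i=Y(iR)$, we obtain
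\begin{equation}
Y_j-Y_i\le D_i-D_j-L(i,j)+C(i,j),\qquad i\le j .
\label{eq:frame}
\end{equation}
Equality holds if, in these frames, no vertex chain repeats state $0$ and the filler avoids state $0$. Since $Y$ falls by at most one per slot,
\begin{equation}
Y(t)\ge Y_{\lfloor t/R\rfloor}-R .
\label{eq:within}
\end{equation}
We define
\[
\Xi=\sup_{i\le0}\{C(i,0)-L(i,0)\},\qquad
\Omega=\sup_{i\le0}\{D_i+C(i,0)-L(i,0)\}.
\]
Then $\Omega\le nh+\Xi$, and (\ref{eq:frame}) and (\ref{eq:within}) give
\begin{equation}
\inf_{s<0}Y(s)\ge D_0-\Omega-R .
\label{eq:past}
\end{equation}

We couple the ideal streams with the actual vertex streams, independently of the other two streams. Let $\mathcal{S}$ be the $\sigma$-field generated by the ideal chains and the chains of classes $1$ to $n+1$. Given $\mathcal{S}$, the frames are light independently, each with probability $\theta$ or $1$.

\begin{lemma}\label{lem:couple}
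We have $\E[\Xi]\le1$. For a suitable coupling, there is an event $\cG$ with $\Pr(\cG)\ge1-2^{-n}$ on which the actual and ideal vertex chains agree for $|t|\le T^2R$, and $\Omega\le\bar D^*+\Xi$. This event is determined by $\mathcal{S}$ and the arrivals up to slot $0$.
\end{lemma}

\begin{proof}
The stationary law of a vertex chain is within $p$ of the uniform law in total variation. Hence the chains can be made to agree on the stated interval except with probability $n(2T^2R+1)p\le3nR/T$.

Because $(1+p)^R(1-\theta/2)\le e^{-\theta/4}$, the sequence
\[
2^{C(-j,0)-L(-j,0)}e^{\theta j/4},\qquad j=0,1,\ldots,
\]
is a supermartingale given $\mathcal{S}$. The maximal inequality gives $\Pr(\Xi\ge x)\le2^{-x}$, so $\E[\Xi]\le1$. It also shows that $C(i,0)-L(i,0)<-nh$ for all $i\le-T^2$, except with probability $2^{nh}e^{-T/4}$. Let $\cG$ be the event that this holds and the chains agree. On $\cG$, the terms of $\Omega$ with $i\le-T^2$ are negative, and the others are at most $\bar D^*+\Xi$.
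\end{proof}

The next two lemmas compare frequent and rare maxima of the deficit. In both, $\Pi$ is an integer with $2\le\Pi\le T$.

\begin{lemma}\label{lem:upper}
Suppose that, with probability at least $1-1/h$, every $\Pi$ consecutive terms of $\{\bar D_i\}$ include the value $\bar D^*$. Then $\theta\E[W_K]\le2R^2$ whenever $1/T\le\theta\le1/\Pi$.
\end{lemma}

\begin{proof}
For $j\ge1$ we have $C(0,j)=0$. It follows from (\ref{eq:record}), (\ref{eq:frame}) and (\ref{eq:past}) that
\begin{equation}
D_j+L(0,j)>\Omega+R\quad\Longrightarrow\quad W_K\le jR .
\label{eq:served}
\end{equation}
Let $j_1$ and $j_2$ be the first $j$ at which $L(0,j)$ reaches $\Xi+R+1$ and $\Xi+R+1+nh$, respectively. Then $W_K\le j_2R$ always, and $\E[j_1]\le(R+2)/\theta$.

Let $\mathcal{H}$ be the intersection of $\cG$, the event in the hypothesis, and $\{j_1\le T^2/2\}$. By Markov's inequality,
\[
\Pr(\mathcal{H}^c)\le2^{-n}+\frac1h+\frac{2(R+2)}{T}\le\frac2h .
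\]
On $\mathcal{H}$, some $j\in[j_1,j_1+\Pi)$ has $D_j=\bar D^*$. Thus (\ref{eq:served}) gives $W_K\le(j_1+\Pi)R$.

The event $\mathcal{H}$ is determined by $\mathcal{S}$ and the arrivals up to the end of frame $j_1$. Given this information, the mean of $j_2-j_1$ is at most $nh/\theta$. Therefore
\[
\E[W_K]\le R\left(\frac{R+2}{\theta}+\Pi+\frac2h\cdot\frac{nh}{\theta}\right)
\le\frac{R(R+2n+3)}{\theta}\le\frac{2R^2}{\theta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that $\E[\bar D^*-\bar M(h\Pi)]\ge h/2$. Then $\theta\E[W_K]\ge h/(8n^4)$ for some $\theta$ in the set
\[
\Theta=\left\{\frac{2^{-i}}{4n^2\Pi}:\ i=0,1,\ldots\right\}\cap[1/T,1/\Pi],
\]
which has $O(n\log n)$ elements.
\end{lemma}

\begin{proof}
Put $g=h/n^2$, so that $g\ge R$. We have $\bar M(\ell)=\bar D^*$ for $\ell\ge T$, and $\log T=O(n\log n)$. By telescoping, some $\ell=2^ih\Pi<T$ satisfies
\[
\E[\bar M(2\ell)-\bar M(\ell)]\ge4g .
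\]
We take $\theta=g/(4\ell)$, which belongs to $\Theta$. By stationarity, the variable
\[
U=\Big(\max_{-\ell\le j<0}\bar D_j-\max_{0\le j<\ell}\bar D_j\Big)^+
\]
has mean $\E[\bar M(2\ell)-\bar M(\ell)]$. Since $U\le nh$, we get $\Pr(U\ge2g)\ge2/n^3$.

Let $\cF$ be the event that the filler avoids state $0$ for $|t|\le TR$. Then
\begin{equation}
\Pr(\cF)\ge 1/r-2TRp\ge1/r-2^{-n}.
\label{eq:F}
\end{equation}
Given $\cF$, the variable $L(-\ell,\ell)$ has mean $2\ell\theta=g/2$, so it is at most $g$ with probability at least $1/2$. The filler is independent of $U$. Hence the event
\[
\cF\cap\cG\cap\{U\ge2g\}\cap\{L(-\ell,\ell)\le g\}
\]
has probability at least $1/(2rn^3)$.

On this event, let $i^*$ maximize $D_j$ over $-\ell\le j<0$. Equality in (\ref{eq:frame}) gives $Y_j-Y_{i^*}\ge g\ge R$ for $0\le j<\ell$. By (\ref{eq:within}), $Y(t)\ge Y(i^*R)$ for $0\le t<\ell R$. Thus $W_K\ge\ell R$ by (\ref{eq:record}), and
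\[
\theta\E[W_K]\ge\frac{g}{4\ell}\cdot\frac{\ell R}{2rn^3}=\frac{h}{8n^4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:work}
If $\theta=1/T$, then $h\alpha(\Gamma)/(3r)\le\E[W]\le6rh\alpha(\Gamma)$.
\end{lemma}

\begin{proof}
Write $\alpha=\alpha(\Gamma)$. By (\ref{eq:X}) and (\ref{eq:past}), $X_0\le2+R+\Omega$. Deleting one endpoint of each bad edge makes the set of vertices with positive ideal deficit independent. The mean number of bad edges is at most one, so $\E[\bar D^*]\le h(\alpha+1)$. Lemma~\ref{lem:couple} now gives
\[
\E[X_0]\le3+R+h(\alpha+1)+nh2^{-n}\le3h\alpha .
\]
For the other direction, Lemma~\ref{lem:crt}(a) provides $i\in[-T,-1]$ with $\bar D_i\ge h\alpha$. With $\cF$ as in (\ref{eq:F}), we have on $\cF\cap\cG$
\[
X_0\ge Y_0-Y_i\ge h\alpha-\bar D_0-L(-T,0).
\]
Here $\E[\bar D_0]\le3h/n^2$ and $\E[L(-T,0)\one(\cF)]\le T\theta=1$. Hence $\E[X_0]\ge h\alpha/(2r)$. The lemma follows from (\ref{eq:cons}) and (\ref{eq:size}).
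\end{proof}

\section{Inapproximability}\label{sec:hard}

\subsection{The mean waiting time of the lowest class}

We use two known facts on graphs with $q$ vertices and degrees at most three. Computing their independence number is NP-hard \cite{GJS76}, and under ETH it cannot be done in time $2^{o(q)}$ \cite{IPZ01,JS99}.

\begin{theorem}\label{thm:main}
Fix $\gamma,\rho_0\in(0,1)$, and consider instances satisfying Assumptions~\ref{as:1} and \ref{as:2} with $\rho\le\rho_0$. It is NP-hard to approximate $\E[W_K]$ within a factor $N^{1-\gamma}$. Under ETH, no deterministic algorithm does so in time $2^{o(K)}N^{O(1)}$.
\end{theorem}

\begin{proof}
Fix $r\ge\max(4,3/\rho_0)$, $m\ge58/\gamma$ and $\Delta=4$. Call a vertex of a graph \emph{essential} if it lies in every maximum independent set. If the vertices are $v_1,v_2,\ldots$, the independence number equals the number of $i$ for which $v_i$ is essential in the subgraph induced by $v_1,\ldots,v_i$. It thus suffices to decide whether a vertex $v^*$ is essential in a graph $G$ with $q$ vertices and degrees at most three. By adding isolated vertices, we may assume that $q$ is large.

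Form $G'$ by attaching to $G$ a path $v^*,a_1,b_1,\ldots,a_q,b_q$ with $2q$ new vertices. Then $\alpha(G')=\alpha(G)+q$. Every maximum independent set of $G'$ consists of a maximum independent set of $G$ and one vertex from each pair $\{a_i,b_i\}$. If $v^*$ is essential in $G$, such a set contains $v^*$, and hence contains $b_1,\ldots,b_q$ in turn. Otherwise, some such set contains all the $a_i$ and none of the $b_i$.

Let $\Gamma$ consist of $4m$ disjoint copies of $G'$, with all copies of the $b_i$ marked. It has $n=12mq$ vertices, of which $n/3$ are marked. We put
\[
\Pi=h(2n^3)^{4n}.
\]

Suppose first that $v^*$ is not essential. With probability at least $1-1/h$, fewer than $m$ edges are bad. On this event, call a copy of $G'$ clean if it has no bad edge, and choose $i$ with $\bar D_i=\bar D^*$. Each clean copy contributes at most $h\alpha(G')$ to $\bar D_i$. In each clean copy, choose a maximum independent set without marked vertices. By Lemma~\ref{lem:crt}(a), all chosen vertices have deficit $h$ at frame $i+hx$ for $x$ in a suitable residue class. Different copies use different primes, so we may also require $x\equiv0$ modulo every prime of the other copies. Their deficits are then the same at frames $i$ and $i+hx$, and thus $\bar D_{i+hx}=\bar D^*$.

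These conditions on $x$ involve unmarked vertices and fewer than $mq=n/12$ marked ones. The number of primes involved is therefore at most
\[
4\cdot\frac{2n}{3}+16\cdot\frac{n}{12}=4n .
\]
Hence $\bar D^*$ recurs at least once in every $\Pi$ frames. By Lemma~\ref{lem:upper},
\begin{equation}
\theta\E[W_K]\le2r^2n^2\quad\text{for all }\theta\in\Theta .
\label{eq:no}
\end{equation}

Suppose next that $v^*$ is essential. With probability at least $1-1/n$ no edge is bad. In that case, $\bar D_i>h(\alpha(\Gamma)-1)$ forces the vertices with positive deficit to form a maximum independent set, which contains every marked vertex. A marked vertex has positive deficit at a given frame with probability at most $3n^{-48}$, independently of the others. The probability that this happens to all of them together at one of the frames $1,\ldots,h\Pi$ is at most
\[
h\Pi\,(3n^{-48})^{n/3}=h^2\,2^{4n}\,3^{n/3}\,n^{-4n}=o(1).
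\]
Thus $\bar M(h\Pi)\le h(\alpha(\Gamma)-1)$ with probability at least $1/2$, whereas $\bar D^*\ge h\alpha(\Gamma)$ always. By Lemma~\ref{lem:lower},
\begin{equation}
\theta\E[W_K]\ge\frac{h}{8n^4}\quad\text{for some }\theta\in\Theta .
\label{eq:yes}
\end{equation}

By (\ref{eq:size}), we have $\rho\le\rho_0$ and $N^{1-\gamma}\le n^{(m+51)(1-\gamma)}\le h/n^7$. This is less than the ratio $h/(16r^2n^6)$ between the bounds in (\ref{eq:yes}) and (\ref{eq:no}). Approximations for the queues $\cQ(\Gamma,\theta)$, $\theta\in\Theta$, therefore decide whether $v^*$ is essential. There are polynomially many such queues, each with $N=q^{O(1)}$ and $K=12mq+2$. Both assertions follow.
\end{proof}

\subsection{The conservation law}

Alon et al.\ \cite{AFWZ95} proved that, for every constant $\phi$, there is a $\Delta$ such that approximating the independence number within a factor $\phi$ is NP-hard on graphs with degrees at most $\Delta$.

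\begin{theorem}\label{thm:cons}
Fix $\phi\ge1$ and $\rho_0\in(0,1)$. For instances satisfying Assumptions~\ref{as:1} and \ref{as:2} with $\rho\le\rho_0$, it is NP-hard to approximate $\E[W]$ within a factor $\phi$. This holds under every work-conserving discipline, including first-come, first-served.
\end{theorem}

\begin{proof}
Take $r\ge\max(4,3/\rho_0)$, $m=4$, $\theta=1/T$, and no marked vertices. By Lemma~\ref{lem:work}, such an approximation determines $\alpha(\Gamma)$ within a factor $18r^2\phi$. This factor does not depend on $\Delta$, and the construction takes polynomial time for each fixed $\Delta$.
\end{proof}

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, the formulae of \cite{Taki26} have no polynomial-time extension to active slots without arrivals, even at the accuracies above. The hard instances are lightly loaded on average, but their load is exponentially close to one during exponentially long periods.
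\end{remark}

\section{The preemptive-resume queue with a tolerance in speed}\label{sec:alg}

We now drop Assumption~\ref{as:2} and fix a class $k$ in the preemptive-resume queue. Tag a randomly chosen class $k$ customer, and let its arrival slot be $0$. For integers $s,d\ge0$, let $P(s)$ be the work of classes $1$ to $k$ arriving in slots $-s,\ldots,0$, excluding the tagged customer and those behind it. Let $F(d)$ be the work of classes $1$ to $k-1$ arriving in slots $1,\ldots,d$. For $c\ge1$, we define
\begin{gather*}
V(s,d)=P(s)+F(d)+1,\qquad \cO_c(s,d)=\{V(s,d)>c(s+d+1)\},\\
W(c)=\min\{d\ge0:\ \cO_c(s,d)\text{ occurs for no }s\ge0\},\qquad w(c)=\E[W(c)].
\end{gather*}
If the server performs $c$ units of work per slot, the tagged customer finds work $\max_s\{P(s)-cs\}$ ahead of it. Thus $W(c)$ is the slot in which its first unit of work is completed. In particular $w(1)=\E[W_k]$, and $w$ is nonincreasing.

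Let $\mathcal{B}_u$ be the union of the events $\cO_1(s,d)$ with $s+d\ge u$.

\begin{lemma}\label{lem:trunc}
There is an integer-valued polynomial $\kappa=\kappa(N)$ such that $w(1)\le2^\kappa$ and $\E[W(1)\one(\mathcal{B}_u)]\le2^\kappa/u$ for all integers $u\ge1$.
\end{lemma}

\begin{proof}
For a stream with transition matrix $\bm{P}$, let $\bm{\beta}$ give the mean work in the next slot, by current state, minus its stationary mean. By Cramer's rule, $(\bm{I}-\bm{P})\bm{f}=\bm{\beta}$ has a solution with entries of absolute value at most $2^{N^{O(1)}}$. The same bound holds for $1/(1-\rho)$ and $1/\lambda_k$. Hence the total work in $t$ consecutive slots equals $\rho t$ plus a martingale and a boundary term, where the increments and the boundary term are bounded by $2^{N^{O(1)}}$. By Azuma's inequality, this work exceeds $t$ with probability at most $2^{N^{O(1)}}t^{-4}$.

Tagging multiplies probabilities by at most $N/\lambda_k$. The event $\cO_1(s,d)$ implies such an excess for $t=s+d+1$, and each $t$ arises from $t$ pairs. Summing over $t>u$ gives $\Pr(\mathcal{B}_u)\le2^{N^{O(1)}}u^{-2}$. Since $\{W(1)>d\}\subset\mathcal{B}_d$, we have
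\[
w(1)\le1+\sum_{d\ge1}\Pr(\mathcal{B}_d),\qquad
\E[W(1)\one(\mathcal{B}_u)]\le u\Pr(\mathcal{B}_u)+\sum_{d\ge u}\Pr(\mathcal{B}_d),
\]
and the lemma follows.
\end{proof}

A single overloaded window need not delay the tagged customer, because the overload may come after its service. Stationarity and independence overcome this obstacle.

\begin{lemma}\label{lem:key}
For $c\ge1$, $0<\eta\le1$ and $s,d\ge0$,
\[
(d+1)\Pr\big(\cO_{(1+2\eta)c}(s,d)\big)\le4w(c)/\eta .
\]
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be the event that $P(s')+1>c(s'+1)+\eta cd$ for some $s'\ge0$. On $\mathcal{A}$ we have $W(c)\ge\lfloor\eta d\rfloor+1\ge\eta(d+1)/2$. If $\cO_{(1+2\eta)c}(s,d)$ occurs and $\mathcal{A}$ does not, then $F(d)>(1+\eta)cd$, and so $d\ge1$.

The higher classes are stationary and unaffected by tagging. Thus $F(d)$ has the law of their work in slots $-d+1,\ldots,0$, which is at most $P(d-1)$. Moreover $P(d-1)>(1+\eta)cd$ implies $\mathcal{A}$. The probability in the lemma is therefore at most $2\Pr(\mathcal{A})$, and Markov's inequality completes the proof.
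\end{proof}

\begin{lemma}\label{lem:stage}
Let $c\ge1$, $\eta\in(0,1/4]$ and $\varepsilon\in(0,1)$ be rational, and let $b\ge1$ be an integer. In time polynomial in the input length, $1/\eta$, $1/\varepsilon$ and $b$, one can compute a random $\hat w\ge0$ such that, with probability at least $1-\eta$,
\[
w((1+6\eta)c)-\varepsilon w(c)-2^{-b}\le\hat w\le(1+\varepsilon)w(c).
\]
\end{lemma}

\begin{proof}
We first discretize time and work. Let $u=2^{\kappa+b+1}$ and $t_0=0$. Let $t_{j+1}-t_j$ be the largest power of two not exceeding $\max(1,\eta t_j)$, and stop at the first $t_J\ge u$. Then $J=O(\eta^{-1}\log u)$ and $t_J\le2u$. The \emph{cells} are slot $0$, the intervals $(t_j,t_{j+1}]$, and their mirror images.

Put $\delta=\eta/(K\log_2u)$. The \emph{rounded work} of a stream in a single slot is its work, counting for stream $k$ in slot $0$ only the work ahead of the tagged customer. In an interval of length $2^i>1$, it is the sum of the rounded works in the two halves, rounded down to a multiple of $\delta2^i$. In a cell of length $2^i$ the loss is at most $i\delta2^i\le\eta2^i/K$. A stream brings at most $N^2$ units of work per slot, so each rounded work has polynomially many possible values.

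For grid points $s,d$, the sum $P(s)+F(d)$ has at most $K(2J+1)$ terms, indexed by stream and cell. Replace each term by its rounded work, and round it down again to a multiple of $\eta(s+d+1)/(K(2J+1))$. Let $\hat V(s,d)$ be one plus the resulting sum, and put
\[
\hat\cO(s,d)=\{\hat V(s,d)>(1+2\eta)c(s+d+1)\}.
\]
Since $0\le V-\hat V\le2\eta(s+d+1)$,
\begin{equation}
\cO_{(1+4\eta)c}(s,d)\subset\hat\cO(s,d)\subset\cO_{(1+2\eta)c}(s,d).
\label{eq:incl}
\end{equation}

Let $\hat W$ be the least grid point $d$ such that $\hat\cO(s,d)$ occurs for no grid point $s$, or $t_J$ if there is none. Rounding $d$ down or $s$ up to the grid changes $s+d+1$ by a factor of at most $1+\eta$, and $V$ is nondecreasing in both arguments. If $d<\hat W$, rounding $d$ down and using (\ref{eq:incl}) shows that some $\cO_c(s,d)$ occurs. Hence $\hat W\le W(c)$. Outside $\mathcal{B}_u$, we have $W((1+6\eta)c)\le u$, and each smaller grid point $d$ has an $s<u$ for which $\cO_{(1+6\eta)c}(s,d)$ occurs. Rounding $s$ up shows that $\hat W\ge W((1+6\eta)c)$ there. By Lemma~\ref{lem:trunc},
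\begin{equation}
w((1+6\eta)c)-2^{-b-1}\le\E[\hat W]\le w(c).
\label{eq:sand}
\end{equation}
Furthermore, Lemma~\ref{lem:key} and $t_{j+1}-t_j\le t_j+1$ give
\begin{equation}
\hat W\le Z:=\sum_{i=0}^{J}\sum_{j=0}^{J-1}(t_{j+1}-t_j)\one(\hat\cO(t_i,t_j)),
\qquad
\E[Z]\le\frac{4(J+1)^2}{\eta}w(c).
\label{eq:Z}
\end{equation}

We next compute the law of the \emph{summary}, which consists of the rounded works in all cells and the states of all chains at the cell boundaries. It determines $\hat W$ and $Z$. Its law is a product of stationary initial probabilities and one kernel for each stream and cell. The kernel gives the joint probability of the final state and the rounded work, given the initial state. For stream $k$ and slot $0$, tagging replaces it by the kernel with generating function
\[
\frac{1}{\lambda_k}\sum_{a\ge1}\bm{A}_{k,a}\sum_{j=0}^{a-1}H_k(z)^j ,
\]
whose row sums are at most $N/\lambda_k$.

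The kernel for length $2^{i+1}$ is obtained from that for length $2^i$ by one convolution. After each convolution, round the probabilities down to multiples of $2^{-b'}$. At each step, the mass missing from a row at most doubles and gains a polynomial multiple of $2^{-b'}$. Thus a polynomially large $b'$ yields a measure $\nu$ on summaries that is dominated by the true law and misses mass at most $2^{-b-2}/u$. Writing $\nu[\cdot]$ for its integral, we have
\begin{equation}
0\le\E[\hat W]-\nu[\hat W]\le2^{-b-1},\qquad\nu[Z]\le\E[Z].
\label{eq:nu}
\end{equation}

For fixed $s,d$, scan the streams and their cells in order, keeping only the current state and the partial sum of $\hat V(s,d)$. This pair has polynomially many values. The resulting dynamic program computes $\nu(\hat\cO(s,d))$, and tracing it backward samples from $\nu$ conditioned on that event.

If $\nu[Z]=0$, return $0=\nu[\hat W]$. Otherwise, choose $(i,j)$ with probability proportional to $(t_{j+1}-t_j)\nu(\hat\cO(t_i,t_j))$, and sample conditionally on $\hat\cO(t_i,t_j)$. The sample has density $Z/\nu[Z]$ with respect to $\nu$. Hence $\nu[Z]\hat W/Z$ has mean $\nu[\hat W]$ and lies in $[0,\nu[Z]]$. By (\ref{eq:Z}) and Chebyshev's inequality, an average of polynomially many samples is within $\varepsilon w(c)$ of this mean with probability at least $1-\eta/2$. The random choices can be made with polynomially many fair bits at a further cost of $\eta/2$ in probability. The lemma follows from (\ref{eq:sand}) and (\ref{eq:nu}).
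\end{proof}

\begin{theorem}\label{thm:alg}
Consider any class in a preemptive-resume priority queue satisfying Assumption~\ref{as:1}. Given rational $c\ge1$ and $\varepsilon\in(0,1)$ and an integer $b\ge1$, a randomized algorithm returns $\hat w$ such that, with probability at least $3/4$,
\[
(1-\varepsilon)\,w((1+\varepsilon)c)-2^{-b}\le\hat w\le(1+\varepsilon)\,w(c).
\]
Its running time is polynomial in the input length, $1/\varepsilon$ and $b$.
\end{theorem}

\begin{proof}
Let $I=\kappa+b$, $\eta=\varepsilon/(12I)$ and $c_i=(1+6\eta)^ic$, so that $c_I\le(1+\varepsilon)c$. Apply Lemma~\ref{lem:stage} with accuracy $\varepsilon/2$ at $c_0,\ldots,c_{I-1}$, and return the largest result. All runs succeed with probability at least $1-I\eta\ge3/4$, and the upper bound then holds. The lower bound is trivial if $w(c_I)\le2^{-b}$. Otherwise $w(c_0)/w(c_I)\le2^I$, so $w(c_i)\le2w(c_{i+1})$ for some $i$. That run returns at least $(1-\varepsilon)w(c_{i+1})-2^{-b}$.
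\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:alg}, one can obtain $|\hat w-w(c)|\le\varepsilon w(c)+2^{1-b}$ in polynomial time, with probability at least $3/4$, for every rational $c\in[1,2]$ outside an exceptional set. This set depends on the instance, $\varepsilon$ and $b$, and is a union of polynomially many intervals of total length at most $\varepsilon$.
\end{corollary}

\begin{proof}
Use accuracy $\varepsilon'=\varepsilon^2/(8(\kappa+b+1))$ in the theorem. The function $\log(w(c)+2^{-b})$ is nonincreasing, with total decrease at most $\kappa+b+1$. Divide $[1,\infty)$ into intervals of length $2\varepsilon'$. Exclude an interval if the function decreases by more than $\varepsilon/2$ over it and its successor. At most $4(\kappa+b+1)/\varepsilon$ intervals are excluded. For the remaining $c\le2$, we have $w((1+\varepsilon')c)\ge(1-\varepsilon/2)w(c)-2^{-b}$, which gives the claim.
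\end{proof}

The speed $c=1$ may be exceptional, in agreement with Theorem~\ref{thm:main}. The algorithm does not address nonpreemptive priority with general service times.

\section{A special case: two-state streams}\label{sec:special}

An \emph{interrupted Bernoulli stream} has states $0$ and $1$. It brings one customer with a fixed probability in state $1$, and none in state $0$. If this probability is one for every stream, the formulae of \cite{Taki26} apply. For general probabilities, accurate evaluation is already hard.

\begin{theorem}
For interrupted Bernoulli streams with unit service times satisfying Assumption~\ref{as:1}, it is \#P-hard to compute $\E[W_K]$ with absolute error $2^{-b}$, where $b$ is given in unary.
\end{theorem}

\begin{proof}
Let $a_1,\ldots,a_n$ be positive binary integers with sum $a$, and let $\xi_1,\ldots,\xi_n$ be independent fair bits. Put $g(y)=\E[(\sum_ka_k\xi_k-y)^+]$ for integers $0\le y\le a$. This is a multiple of $2^{-n}$, and $g(y-1)-g(y)=\Pr(\sum_ka_k\xi_k\ge y)$. Computing $g$ is thus as hard as counting knapsack solutions, which is \#P-hard (see \cite{KRT00}).

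Let $0<\sigma\le1/(16a)$. Stream $k\le n$ has arrival probability $\sigma a_k$ and changes state with probability $\sigma^6$ per slot. One more stream, the gate, has arrival probability $1-\sigma y$ and changes state with probability $\sigma^3$. Then $\rho<1$. Put $Q_t=(X_t-1)^+$, so that $\E[Q_0]=\sum_k\lambda_k\E[W_k]$. Each $\E[W_k]$ is the value for the lowest class in the queue with only the first $k$ streams. It suffices to show that
\begin{equation}
2\sigma^2\E[Q_0]=g(y)+O(\sigma a^2)
\label{eq:knap}
\end{equation}
with an absolute constant, since we can then take $\sigma$ to be a small multiple of $2^{-n}a^{-2}$.

Let $\tau$ be the least $u\ge0$ such that the gate is in state $0$ in slot $-u$. Then $\E[\tau]=1/(2\sigma^3)$ and $\E[\tau^2]\le\sigma^{-6}$. By (\ref{eq:X}),
\[
Q'\le Q_0\le Q'+Q_{-\tau},\qquad\text{where}\quad
Q'=\max_{0\le s\le\tau}\sum_{u=0}^{s-1}(B_{-u}-1).
\]
Let $\zeta_t$ be the sum of the $a_k$ over the streams $k\le n$ in state $1$ in slot $t$. Given all chains, the $B_t$ are independent, with variances at most $2\sigma a$. Their conditional means $\beta_t$ satisfy $\beta_t-1=\sigma(\zeta_t-y)$ when the gate is in state $1$. Therefore
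\[
\big|Q'-\sigma\tau(\zeta_0-y)^+\big|
\le\sigma\sum_{u=0}^{\tau-1}|\zeta_{-u}-\zeta_0|
+\max_{0\le s\le\tau}\Big|\sum_{u=0}^{s-1}(B_{-u}-\beta_{-u})\Big| .
\]
The first term has mean at most $\sigma^7a\E[\tau^2]\le1$. By Doob's inequality, the second has mean at most $2\sqrt{2\sigma a\E[\tau]}=2\sqrt a/\sigma$. Since $\tau$ and $\zeta_0$ are independent,
\[
\E[Q']=\frac{g(y)}{2\sigma^2}+O(\sqrt a/\sigma).
\]

By the Markov property of the gate, $q:=\E[Q_{-\tau}]$ is the mean of $Q_0$ given that the gate is in state $0$. The tail bound in the proof of Lemma~\ref{lem:trunc} gives $\E[Q_0^2]<\infty$. Taking means in $Q_1^2\le(Q_0+B_1-1)^2$ and using $\E[(B_1-1)^2]\le2$, we get $\E[Q_0(1-\beta_1)]\le1$. Moreover,
\[
1-\beta_1\ge\one(\text{the gate is in state $0$ in slot $1$})-\sigma a .
\]
Hence $(1-\sigma^3)q/2\le1+\sigma a\E[Q_0]$, and so $q\le4+4\sigma a\E[Q_0]$. Together with $\E[Q_0]\le\E[Q']+q$, this gives $\E[Q_0]=O(a/\sigma^2)$ and then $q=O(a^2/\sigma)$. Equation (\ref{eq:knap}) follows.
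\end{proof}

\end{document}
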